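\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,algorithm,geometry,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Redundancy Governs In-Place Stealth Attacks\\ on a ReLU Layer with a Convex Latent Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who can spare one neuron can alter a network's response to a trigger and still pass the owner's validation test. We prove a converse for a network head consisting of one hidden layer of $m$ ReLU neurons and an affine term. We assume that the feature map is fixed and that its range is a convex body in $\Real^n$. The attacker may overwrite every weight of the head with arbitrary real numbers. Let $\rho$ be the uniform distance from the head to the heads with $m-1$ neurons. If the validation tolerance $\eps$ exceeds $\rho$ and the body is, for example, a ball, then no finite validation set gives protection. If $\eps\le\rho/(Cmn)$, with $C$ an absolute constant, then $8m+1$ secret test points detect, with probability at least $1/2$, any modification that changes the output somewhere by $Cm^2n^3\eps$ or more. With larger polynomial factors, $O(mn)$ public test points detect all such modifications with certainty. Both sizes have optimal order in the worst case, and neither result needs generic or bounded weights. We prove an average-case analogue for validation data drawn uniformly from the body. We also estimate $\rho$ within a factor $O(mn)$ from pairs of neurons, which turns pruning into a provable defence in this setting. Examples show that the equivalence can fail without the affine term, without convexity, or with a different activation function.

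{\it Keywords}: Stealth attacks, backdoor attacks, over-parameterization, pruning, model integrity
\end{abstract}

\section{Introduction}

The owner of a neural network can check for tampering by running it on a validation set and comparing the outputs with stored values. Tyukin, Higham, Bastounis, Woldegeorgis and Gorban \cite{stealth} showed how weak this check can be. One additional neuron can be made to fire on a trigger while staying silent, with high probability, on an unknown validation set. In their experiments the attacker did not even need to enlarge the network, because an existing neuron could be overwritten without visible effect. They attributed this to over-parameterization, recommended pruning as a defence, and left open the conditions under which redundant neurons exist.

The value of that recommendation depends on a converse. {\it If no neuron is redundant, can a small validation set rule out every stealth attack that keeps the architecture?} An attacker need not work one neuron at a time. They may move all the weights together, or use huge weights whose effects cancel almost everywhere. Moreover, a validation set of polynomial size leaves almost all of a high-dimensional ball far from every test point.

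We answer this question for attacks on a head with one hidden ReLU layer and an affine term, when the feature map is fixed and the reachable latent vectors form a convex body. Section~\ref{sec:framework} describes the setting and related work, and Section~\ref{sec:results} contains the results.

Algorithm~\ref{alg:secret} and Theorem~\ref{thm:secret} give a dichotomy. For a ball, or any body with infinitely many exposed points, validation is useless when its tolerance exceeds the error $\rho$ of the best head with one neuron fewer. When the tolerance is below $\rho$ by a factor proportional to the number of parameters, about eight secret tests per neuron confine the attacker to changes that are polynomially comparable to the tolerance. The number of tests does not depend on the latent dimension.

Theorem~\ref{thm:public} removes secrecy, at the price of a polynomially smaller tolerance and a number of tests proportional to the number of parameters. Theorem~\ref{thm:data} replaces designed tests by data drawn uniformly from the body. Redundancy is then measured on average, and the bounds involve the size of the owner's weights.

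Algorithm~\ref{alg:prune} and Theorem~\ref{thm:prune} say when a redundant neuron exists. Up to a factor $O(mn)$ in the error, the best way to save a neuron is to remove one that is nearly affine or to merge two. Every head of this form can therefore be pruned to a nearby head that a small validation set protects.

Section~\ref{sec:examples} shows that the sizes of the designed validation sets have optimal order and that the main hypotheses are needed. Section~\ref{sec:conclusion} discusses consequences and limitations. The theorems are proved in the Appendix.

\section{In-place stealth attacks}\label{sec:framework}

\subsection{General framework}

As in \cite{stealth}, the system is a composition $F\circ\Phi$ of a feature map $\Phi:\mathcal U\to\Real^n$ and a head $F:\Real^n\to\Real$. The Owner observes the output on chosen inputs. The Attacker may replace $F$, but not $\Phi$.

\begin{assume}[Convex latent domain]\label{assume:convex}
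The set $K=\Phi(\mathcal U)$ is a compact convex subset of $\Real^n$ with non-empty interior, and $n\ge2$.
\end{assume}

We identify inputs with their latent vectors, so a validation set is a finite set $\cV\subset K$. We write $\|f\|=\max_K|f|$ and $[s]_+=\max\{s,0\}$, and let $\Aff$ be the space of affine functions. The {\it heads of width $m$} form the set
\[
\cH_m=\Big\{\ell+\sum_{k=1}^m c_k[y_k]_+\ :\ \ell,y_1,\dots,y_m\in\Aff,\ c_1,\dots,c_m\in\Real\Big\}.
\]
A head is {\it plain} if $\ell$ is constant. Leaky ReLU neurons generate the same set $\cH_m$. The letter $C$ denotes sufficiently large absolute constants.

\subsection{Formal definition of in-place attacks}

\begin{prob}[In-place $\eps$-$\Delta$ stealth attack]\normalfont
Let $F\in\cH_m$ with $m\ge1$. A head $G$ {\it passes} a set $\cV$ if $|G-F|\le\eps$ on $\cV$. The Attacker seeks a head $G\in\cH_m$ that passes the validation set and satisfies $\|G-F\|\ge\Delta$.
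\end{prob}

This is the problem of \cite{stealth} with the width held fixed. The Attacker knows $F$, has unlimited computing power, and may place the trigger anywhere in $K$. A random validation set is {\it secret} if $G$ is chosen independently of it. Its distribution may be known.

\begin{definition}[Redundancy gap]
For $F\in\cH_m$, let $\rho=\rho(F)=\inf_{H\in\cH_{m-1}}\|F-H\|$.
\end{definition}

The neurons of $H$ need not be related to those of $F$.

\subsection{Related work}

{\it Stealth attacks.} The problem originates in \cite{first,stealth}. In-place attacks on language models overwrite neurons that have small weights \cite{edits} or are dormant \cite{lazare}. These works use spare capacity to build attacks. Part (a) of Theorem~\ref{thm:secret} is the construction of \cite{stealth} adapted to our setting. Our contribution is the opposite implication.

{\it Certification from examples.} He, Zhang and Lee \cite{he} design test inputs that are sensitive to changes of weights and evaluate them empirically. On the negative side, one extra gate can force exponentially large certificates for threshold circuits \cite{cert}. Uniformly accurate learning of ReLU networks can need exponentially many samples \cite{bgv}, and no single finite set of probes identifies all ReLU networks \cite{probes}. Our results concern an individual head and identify when such obstructions apply to it.

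{\it Identifiability.} Exact minimal representations of shallow ReLU networks are described in \cite{dk}, including the special role of the affine part. Stock and Gribonval \cite{sg} prove local identifiability from finite sets. Recent work treats identifiable open sets of deep ReLU parameters \cite{gm} and finite samples for $\tanh$ networks \cite{gt}. A security guarantee has to cover inexact agreement and all competitors, however distant or degenerate. We are not aware of an earlier bound of this kind that is polynomial in $m$ and $n$ and holds for all weights.

{\it Extraction and pruning.} Locating ReLU kinks along lines is a standard tool of model extraction \cite{jag,ckm}, and the analysis in \cite{ckm} also groups nearly coincident neurons. Merging similar neurons was proposed for compression in \cite{sb}, and pruning as a backdoor defence in \cite{fine}. We use both ideas.

\section{New validation algorithms}\label{sec:results}

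Assumption~\ref{assume:convex} holds throughout this section. By homogeneity and the identity $[z]_+=z+[-z]_+$, we can write the Owner's head as
\begin{equation}\label{eq:normal}
F=\ell+\sum_{j=1}^m a_j[z_j]_+,\qquad a_j=\pm1,\qquad h_j:=\max_K z_j\le\max_K(-z_j).
\end{equation}
If $\rho>0$, then $h_j\ge\rho$ for every $j$, since neuron $j$ can be deleted at cost $[h_j]_+$. Whenever $h_j>0$, fix $p_j,q_j\in K$ with $z_j(p_j)=h_j$ and $z_j(q_j)=-h_j$, and put
\[
o_j=\frac{p_j+q_j}2,\qquad v_j=\frac{p_j-q_j}2,\qquad S_j=K\cap\{z_j=0\}.
\]

\begin{definition}[Needles]
Let $0<\theta\le h_j/6$ and $\tau_j=\theta/h_j$. A $j$-needle at scale $\theta$ consists of the five points
\[
x+k\tau_jv_j\quad(k=-2,\dots,2),\qquad\text{where}\quad x\in S_j':=(1-2\tau_j)S_j+2\tau_jo_j .
\]
A random $j$-needle has its base point $x$ uniformly distributed on $S_j'$.
\end{definition}

Each of these points is a convex combination of a point of $S_j$ and a point of $[q_j,p_j]$, so it lies in $K$.

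\subsection{Secret validation sets}

For $x,x'\in K$ and $t\in[0,1]$, consider the functional
\begin{equation}\label{eq:J}
J(f)=(1-t)f(x)+tf(x')-f\big((1-t)x+tx'\big).
\end{equation}
It uses three points and vanishes on $\Aff$. The vectors $(J([z_1]_+),\dots,J([z_m]_+))$ form a compact subset of $\Real^m$. From this subset choose a basis of its span with the largest possible volume. Let $\mathcal W$ be the set of at most $3m$ points used by the chosen functionals.

\begin{algorithm}
\caption{Secret validation set}\label{alg:secret}
\underline{Input}: a head $F$ in the form \eqref{eq:normal} and a tolerance $\eps>0$.
\begin{algorithmic}[1]
\State For each $j=1,\dots,m$, draw one random $j$-needle at scale $\theta=5\eps$.
\State Add the set $\mathcal W$.
\State Add one point drawn uniformly from $K$.
\end{algorithmic}
\underline{Output}: a set $\cV$ of at most $8m+1$ points.
\end{algorithm}

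Recall that a point of $K$ is {\it exposed} if it is the unique maximizer over $K$ of a linear function.

\begin{theorem}\label{thm:secret}
Let $F\in\cH_m$.
\begin{enumerate}
\item[(a)] Suppose that $\eps>\rho$ and that $K$ has at least $N$ exposed points. For every $\Delta$ there is a random $G\in\cH_m$ with $\|G-F\|\ge\Delta$ that passes any given set of $M$ points with probability at least $1-M/N$.
\item[(b)] Suppose that $0<\beta\le1$ and $0<\eps\le\beta\rho/(3240\,mn)$. Every $G\in\cH_m$ with
\begin{equation}\label{eq:secret}
\|G-F\|\ge Cm^2n^3\beta^{-2}\eps
\end{equation}
passes the output of Algorithm~\ref{alg:secret} with probability less than $\beta$.
\end{enumerate}
\end{theorem}

For a ball, $N$ in part (a) is arbitrary. For a cube it can be taken to be $2^n$. In part (b), the union of $r$ independent runs is passed with probability less than $\beta^r$.

\begin{remark}[Why so few tests suffice]\normalfont
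The tests do not search for the trigger. They force the Attacker to spend every neuron on something else. To pass a random $j$-needle with appreciable probability, $G$ needs a neuron whose hyperplane follows that of $z_j$ across the whole of $K$. If one neuron could serve two indices, then $F$ could be compressed. So all $m$ neurons are accounted for, and $G$ lies near a linear space known to the Owner.
\end{remark}

\begin{remark}[Plain heads]\normalfont
Plain heads belong to $\cH_m$, so the guarantees for the Owner in Theorems~\ref{thm:secret}--\ref{thm:data} apply to them unchanged. An Attacker confined to plain heads can realize an affine term with one always-active neuron. Part (a) therefore holds for that Attacker when $m\ge2$ and $\eps>\dist(F,\cH_{m-2})$. For plain heads the two directions thus differ by one neuron; see Section~\ref{sec:plain}.
\end{remark}

\begin{remark}[Constructing the tests]\label{rem:explicit}\normalfont
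Steps 1 and 3 need only linear optimization and sampling on convex bodies. We do not give a polynomial-time construction of $\mathcal W$. Put
\[
B=\sum_{j=1}^m\|z_j\|.
\]
Appendix~\ref{app:explicit} shows that $\mathcal W$ can be replaced by three further random points per neuron, if the right-hand side of \eqref{eq:secret} is replaced by $Cmn^3\beta^{-3}(B/\rho)\eps$.
\end{remark}

\subsection{Validation sets known to the Attacker}

\begin{theorem}\label{thm:public}
Let $F\in\cH_m$ and $0<\eps\le\rho/(C(mn)^6)$. There is a set $\cV\subset K$ of at most $Cmn$ points such that every $G\in\cH_m$ that passes $\cV$ satisfies
\[
\|G-F\|\le C(mn)^6\eps .
\]
\end{theorem}

This set can be published with the model, together with the values of $F$ on it. The bounds contain no reference to the weights of either head or to the shape of $K$.

\subsection{Validation sets chosen at random from the data}

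Let $\mu$ be the uniform distribution on $K$. The relevant measure of redundancy is now
\[
\rho_1=\inf_{H\in\cH_{m-1}}\|F-H\|_{L^1(\mu)}\le\rho .
\]

\begin{theorem}\label{thm:data}
Let $F\in\cH_m$, $\eps>0$ and $0<\beta<1$. Let $\cV$ consist of $M$ independent samples from $\mu$.
\begin{enumerate}
\item[(a)] If $\rho_1<\beta\eps/M$, then for every $\Delta$ some fixed $G\in\cH_m$ with $\|G-F\|\ge\Delta$ passes $\cV$ with probability at least $1-\beta$.
\item[(b)] Suppose that $\eps\le\rho_1/(Cmn)$, put $\kappa=\eps\rho_1/(40B^2)$, and let
\[
M\ge C\kappa^{-1}\big(mn\log(mn)\log(1/\kappa)+\log(1/\beta)\big).
\]
With probability at least $1-\beta$, every $G\in\cH_m$ that passes $\cV$ satisfies
\[
\|G-F\|\le Cmn^2(B/\rho_1)\,\eps .
\]
\end{enumerate}
\end{theorem}

In part (b) the Attacker may see $\cV$ and use unbounded weights. The conclusion holds at every point of $K$, including regions of exponentially small probability. Thus, when $B/\rho_1$ and $B/\eps$ are polynomially bounded, polynomially many ordinary samples give a uniform guarantee.

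\subsection{Finding and removing redundancy}

The definition of $\rho$ involves a non-convex optimization over all narrower heads. We now replace it by an explicit quantity. For $y\in\Aff$ let $\partial_jy=y(o_j+v_j)-y(o_j)$. If $\partial_jy\ne0$, put
\begin{equation}\label{eq:D}
y^{(j)}=\frac{h_j}{\partial_jy}\,y,\qquad D_j(y)=\max_{S_j}|y^{(j)}| .
\end{equation}
Otherwise put $D_j(y)=\infty$. Thus $y^{(j)}$ is the multiple of $y$ with the same slope along $v_j$ as $z_j$, and $D_j(y)$ measures how far it is from vanishing where $z_j$ does. The {\it merging index} of the representation \eqref{eq:normal} is
\[
\chi=\min\Big\{\min_jh_j,\ \min_{i\ne j}D_j(z_i)\Big\},
\]
with $\chi=0$ if some $h_j\le0$. Computing it takes $O(m^2)$ linear optimizations over $K$ and its hyperplane sections. For a ball each of these has a closed form.

\begin{algorithm}
\caption{Pruning}\label{alg:prune}
\underline{Input}: $F\in\cH_m$ in the form \eqref{eq:normal} and an error budget $\eta>0$. Set $s=\eta/(3m)$.
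\begin{algorithmic}[1]
\While{a neuron remains and $\chi<s$}
\If{some $h_j<3s$} delete neuron $j$.
\Else{} choose $i\ne j$ with $D_j(z_i)<s$, replace $[z_j]_+$ by $[z_i^{(j)}]_+$, and absorb this term into neuron $i$ and the affine part.
\EndIf
\State Restore the form \eqref{eq:normal}.
\EndWhile
\end{algorithmic}
\underline{Output}: a head $F'$ of width $m'\le m$.
\end{algorithm}

\begin{theorem}\label{thm:prune}
Let $F\in\cH_m$.
\begin{enumerate}
\item[(a)] We have $\chi/(1080\,mn)\le\rho\le3\chi$.
\item[(b)] The output of Algorithm~\ref{alg:prune} satisfies $\|F'-F\|\le\eta$. Let $0<\beta\le1$ and $0<\eps\le\beta\eta/(3240\,m^2n)$, and apply Algorithm~\ref{alg:secret} to $F'$. Every $G\in\cH_{m'}$ with $\|G-F'\|\ge Cm^2n^3\beta^{-2}\eps$ passes the resulting test of $F'$ with probability less than $\beta$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{The numbers of tests have optimal order}

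Let $m=3k$ and $K=[0,6k]\times[-1,1]^{n-1}$. For $i=0,\dots,k-1$ put $P_i=x_1-(6i+2)$ and $Q_i=6i+4-x_1$, and let
\[
F=\sum_i[\min\{P_i,Q_i\}]_+ .
\]
This is a row of $k$ disjoint tents. It lies in $\cH_m$, because
\[
[\min\{P,Q\}]_+=[P]_+-[P-Q]_++[-Q]_+\qquad\text{whenever }P+Q\ge0 .
\]
On the $x_1$-axis, the open intervals of radius $1/2$ about the $m$ kinks are disjoint. A head of width $m-1$ is affine on one of them, where $F$ has a second difference of size at least $1/2$. Hence $\rho\ge1/8$.

Multiplying a randomly chosen tent by $1+\Delta$ leaves the outputs at $M$ given points unchanged with probability at least $1-3M/m$. A secret set therefore needs $m/6$ points to detect attacks with probability $1/2$.

Now let $\cV$ be public, with fewer than $m(n-1)/3$ points. Some slab $6i<x_1<6i+6$ contains at most $n-2$ of them. Choose a linear function $e$ of $x_2,\dots,x_n$ that vanishes at these points and has $\|e\|=1$. Replacing $P_i$ by $P_i+e$ gives a head in $\cH_m$ that equals $F$ outside the slab and on $\cV$. It differs from $F$ by $1$ at a point where $P_i=0$ and $e=1$. This is an attack with $\eps=0$ and $\Delta=1$.

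\subsection{An attack on a plain head with no removable neuron}\label{sec:plain}

In the remaining examples $s\in\{\pm1\}^n$ is uniformly random and $u=s/\sqrt n$. By Hoeffding's inequality, the cap $\langle u,x\rangle>1/2$ of the unit ball avoids $M$ given points with probability at least $1-Me^{-n/8}$.

Let $K$ be the unit ball and $F(x)=\sum_j|x_j|=\sum_j[2x_j]_+-\sum_jx_j$. Realizing the linear term by an always-active neuron makes $F$ a plain head of width $n+1$. So is
\[
G=\sum_j[2s_jx_j]_++\sqrt n\,\big[\tfrac12-\langle u,x\rangle\big]_+-\tfrac{\sqrt n}2
=F+\sqrt n\,\big[\langle u,x\rangle-\tfrac12\big]_+ .
\]
This is an attack with $\eps=0$ and $\Delta=\sqrt n/2$. Reversing the other neurons has turned the always-active neuron towards the trigger. Yet no plain head of width $n$ is within $1/(6480n^2)$ of $F$ (Appendix~\ref{app:explicit}). Redundancy must therefore be measured modulo affine functions.

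\subsection{Other activation functions and non-convex domains}

Take the activation $[\,\cdot\,]_+^2$ and $F(x)=\sum_jx_j^2$ on the unit ball. For any orthonormal basis $u_1,\dots,u_n$, the function $F$ equals $\sum_j[\langle u_j,x\rangle+1]_+^2$ plus an affine function. A head with $n-1$ neurons is affine on some line through the origin, so its distance from $F$ is at least $1/2$. Nevertheless, the Attacker can take $u_1=u$, replace the first neuron by $[\frac12-\langle u,x\rangle]_+^2$, and adjust the affine part. The result is $F-[\langle u,x\rangle-\frac12]_+^2$, an attack with $\eps=0$ and $\Delta=1/4$.

Finally, return to ReLU neurons. Let the latent set in $\Real^{n+1}$ consist of the unit ball of $\Real^n\times\{0\}$ and the two points $\pm e_{n+1}$. The head $F=[x_{n+1}]_+$ is at distance at least $1/4$ from $\Aff$. The head $[\langle u,x\rangle-\frac12+\frac32x_{n+1}]_+$ agrees with it outside the cap and differs by $1/2$ at $u$.

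\section{Conclusions}\label{sec:conclusion}

For a one-hidden-layer ReLU head with an affine term and a convex latent domain, an in-place attack that defeats well-chosen validation requires a redundant neuron, up to polynomial factors in the tolerance and the size of the attack. This suggests three design rules for that setting.

{\it Prune by merging as well as by size.} Two large neurons with nearly the same hyperplane leave room for an attack, and so can a large neuron that is always active. The merging index detects both. Pruned neurons must be removed from the deployed architecture, since a neuron whose weights are set to zero is still available to the Attacker.

{\it Match the tolerance to the pruning threshold.} Theorem~\ref{thm:prune} gives a linear relation between the accuracy given up in pruning and a tolerance at which validation is sound.

{\it Test across the kinks.} A few secret points near each neuron's hyperplane are enough. The latent dimension affects the required precision, but not the number of these tests.

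The analysis has limits. We have not optimized the constants or exponents, and we report no experiments. The Owner must be able to reach the latent points used in the designed tests. Sparse latent codes, such as those observed in \cite{stealth}, need not form a convex set. We do not treat an Attacker who also edits the feature map, and we do not know whether the dichotomy holds for sigmoid or GELU neurons.

\appendix
\section{Appendix. Proofs of theorems and supplementary results}

Let $E$ be the linear span of $\Aff$ and $[z_1]_+,\dots,[z_m]_+$. Distances between functions refer to the norm $\|\cdot\|$.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:geometry}
Suppose that all $h_j>0$. Let $y\in\Aff$ and $D=D_j(y)<\infty$.
\begin{enumerate}
\item[(i)] On $K$ we have $|y^{(j)}-z_j|\le D\,(1+2|z_j|/h_j)$.
\item[(ii)] If $D\le h_j/3$, then $\big\|[y^{(j)}]_+-[z_j]_+\big\|\le3D$.
\item[(iii)] If $\chi>0$, then $D_i(y)\le\chi/8$ for at most one index $i$.
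\end{enumerate}
\end{lemma}

{\it Proof.} (i) Put $e=y^{(j)}-z_j$. Then $|e|\le D$ on $S_j$. Since $\partial_je=0$, we have $e(p_j)=e(q_j)=e(o_j)$, so $|e|\le D$ at $p_j$ and $q_j$ too. Given $x\in K$, let $\zeta=|z_j(x)|$. Take $r=q_j$ if $z_j(x)\ge0$ and $r=p_j$ otherwise. The point $x_0=(h_jx+\zeta r)/(h_j+\zeta)$ lies in $S_j$, and
\[
h_je(x)=(h_j+\zeta)e(x_0)-\zeta e(r).
\]
This gives (i).

(ii) Where $|z_j|\le h_j$, part (i) gives $|e|\le3D$. Elsewhere $z_j<-h_j$ and $|e|\le3D|z_j|/h_j\le|z_j|$, so both neurons vanish.

(iii) Put $d=\chi/8$, and suppose that $D_i(y),D_j(y)\le d$ with $i\ne j$. Write $w=y^{(j)}$ and $y^{(i)}=tw$. Exchanging the indices if necessary, assume $|t|\ge1$. Let $z=\operatorname{sign}(t)z_i$. Since $d\le h_i/8$, part (i) gives
\[
\big||t|w-z\big|\le d+|z|/4\quad\text{on }K .
\]
On $S_j$ we have $|w|\le d$, so $|z|\le\frac83|t|d$ there. At $p_j$ we have $w\ge h_j-d$, so
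\[
z(p_j)+|z(p_j)|/4\ge|t|(h_j-2d)\ge\tfrac34|t|h_j .
\]
Hence $z(p_j)\ge\frac35|t|h_j$. In the same way $z(q_j)\le-\frac35|t|h_j$. Thus $|\partial_jz_i|\ge\frac35|t|h_j$ and $D_j(z_i)\le\frac{40}9d<\chi$, contradicting the definition of $\chi$. $\square$

\medskip
Neuron $j$ can be deleted at cost $[h_j]_+$. If $D_j(z_i)\le h_j/3$, part (ii) lets us merge it into neuron $i$ at cost at most $3D_j(z_i)$, because $[z_i^{(j)}]_+$ is a multiple of $[z_i]_+$ modulo $\Aff$. If $D_j(z_i)>h_j/3$, deletion costs less than $3D_j(z_i)$. Therefore
\begin{equation}\label{eq:rhochi}
\rho\le3\chi .
\end{equation}

\begin{lemma}\label{lem:small}
Let $X$ be uniform on a convex body $L$ of dimension $d\ge1$. Let $y$ be affine, with $Y=\max_L|y|>0$. Then $P(|y(X)|\le s)\le3ds/Y$ for all $s\ge0$.
\end{lemma}

{\it Proof.} We may assume that $s\le Y/3$ and that $|y|\le s$ somewhere on $L$. The range of $y$ then has length $R\ge2Y/3$. The body $L$ contains the two cones joining any level section to a maximizer and a minimizer of $y$. Comparing volumes shows that the density of $y(X)$ is at most $d/R$. The probability is therefore at most $2sd/R$. $\square$

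\medskip
On a $j$-needle with base $x$ and scale $\theta$, define the second differences
\[
\Lambda_rf=f(x+r\tau_jv_j)-2f(x)+f(x-r\tau_jv_j),\qquad r=1,2 .
\]
They vanish on $\Aff$, and for $y\in\Aff$,
\begin{equation}\label{eq:second}
\Lambda_r[y]_+=\big[\,r\tau_j|\partial_jy|-|y(x)|\,\big]_+ .
\end{equation}
In particular, $\Lambda_r[z_j]_+=r\theta$ and $\Lambda_r[\pm y^{(j)}]_+=[r\theta-|y^{(j)}(x)|]_+$. It follows that
\begin{equation}\label{eq:wide}
\Lambda_1[\pm y^{(j)}]_+>0\quad\Longrightarrow\quad\Lambda_2[\pm y^{(j)}]_+>\theta .
\end{equation}

Say that $y$ {\it cuts} the needle if $|y(x)|<2\tau_j|\partial_jy|$. Equivalently, $y$ has strictly opposite signs at the two ends. A neuron that does not cut the needle contributes to neither $\Lambda_1$ nor $\Lambda_2$. Since $o_j\in S_j'$ and $\tau_j\le1/6$,
\begin{equation}\label{eq:shrink}
\max_{S_j}|y|\le\frac{1+2\tau_j}{1-2\tau_j}\max_{S_j'}|y|\le2\max_{S_j'}|y| .
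\end{equation}
Lemma~\ref{lem:small} therefore gives
\begin{equation}\label{eq:cut}
P(y\text{ cuts a random }j\text{-needle})\le\frac{12n\theta}{D_j(y)} .
\end{equation}

\begin{lemma}[Matching]\label{lem:match}
Let $0<\beta\le1$ and $0<\eps\le\beta\chi/(1080\,mn)$. Let $G$ be a head written with at most $m$ neurons. Suppose that, for each $j$, it passes a random $j$-needle at scale $\theta=5\eps$ with probability at least $\beta$. Then $G$ has exactly $m$ neurons, and they can be written as $\alpha_j[\pm y_j^{(j)}]_+$, $j=1,\dots,m$, with
\[
|\alpha_j|\le3,\qquad D_j(y_j)\le\min\{\chi/8,\ 120n\eps/\beta\}.
\]
Consequently $\dist(G,E)\le1080\,mn\eps/\beta$.
\end{lemma}

{\it Proof.} Call a neuron $c[y]_+$ of $G$ {\it close to $j$} if $D_j(y)\le\chi/8$. Call a $j$-needle {\it good} if $G$ passes it, no $z_i$ with $i\ne j$ cuts it, and every neuron of $G$ that cuts it is close to $j$. By \eqref{eq:cut}, a random $j$-needle is good with probability at least
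\[
\beta-\frac{12mn\theta}\chi-\frac{96mn\theta}\chi\ge\frac\beta2 .
\]
On a good needle $\Lambda_rF=a_jr\theta$ and $|\Lambda_r(G-F)|\le4\eps$. Thus $|\Lambda_1G|\ge\eps>0$, and some neuron of $G$ is close to $j$.

This holds for each of the $m$ indices, while by Lemma~\ref{lem:geometry}(iii) a neuron is close to at most one. So $G$ has exactly $m$ neurons, and exactly one is close to each $j$. By homogeneity we can write it as $\alpha_j[\pm y_j^{(j)}]_+$.

This neuron cuts every good $j$-needle, so \eqref{eq:cut} gives $D_j(y_j)\le24n\theta/\beta$. On such a needle it is the only contributor to $\Lambda_1G$ and $\Lambda_2G$. By \eqref{eq:wide},
\[
|\alpha_j|\theta\le|\Lambda_2G|\le2\theta+4\eps<3\theta .
\]
Finally, $G-\sum_j\alpha_j[y_j^{(j)}]_+$ is affine. Lemma~\ref{lem:geometry}(ii) gives $\dist(G,E)\le9\sum_jD_j(y_j)$. $\square$

\medskip
The next lemma combines the classical maximum-volume argument with an estimate of Hyers--Ulam type \cite{hu}.

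\begin{lemma}\label{lem:close}
If a head $G$ passes $\mathcal W$ and $\dist(G,E)\le\gamma$, where $\gamma\ge\eps$, then $\dist(G-F,\Aff)\le3mn\gamma$.
\end{lemma}

{\it Proof.} Choose $G'\in E$ with $\|G-G'\|\le\gamma$, and put $e=G'-F\in E$. Then $|e|\le2\gamma$ on $\mathcal W$. By Cramer's rule and the maximality of the volume, each functional \eqref{eq:J} agrees on $E$ with a combination of the chosen ones with coefficients in $[-1,1]$. Hence $|J(e)|\le\omega:=4m\gamma$ for every $J$.

By induction on $k$, if $P$ is a probability measure on $k$ points of $K$ with barycentre $b$, then $|\int e\,dP-e(b)|\le(k-1)\omega$. Suppose that $e\notin\Aff$. Duality for uniform approximation from the $(n+1)$-dimensional space $\Aff$ gives
\[
\dist(e,\Aff)=\tfrac12\Big(\int e\,dP-\int e\,dQ\Big),
\]
where $P$ and $Q$ are probability measures with the same barycentre and at most $n+2$ atoms in total. So $\dist(e,\Aff)\le n\omega/2=2mn\gamma$. Adding $\|G-G'\|$ completes the proof. $\square$

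\subsection{Proof of Theorem~\ref{thm:secret}}

{\it Part (a).} Choose $H\in\cH_{m-1}$ with $\|H-F\|\le\eps$. By compactness, the caps cut off by a linear function that exposes a point shrink to that point. So there are $y_1,\dots,y_N\in\Aff$ for which the sets $K\cap\{y_i>0\}$ are non-empty and disjoint. Choose $i$ uniformly and put $G=H+c[y_i]_+$, with $c$ large enough that $\|G-F\|\ge\Delta$. A set of $M$ points meets at most $M$ of the caps, and $G$ passes it whenever it misses the chosen cap.

{\it Part (b).} By \eqref{eq:rhochi}, the hypothesis implies
\begin{equation}\label{eq:chicond}
0<\eps\le\beta\chi/(1080\,mn),
\end{equation}
and this is all we use. Suppose that $G$ passes with probability at least $\beta$. Then it passes $\mathcal W$, and it passes each random part of $\cV$ with probability at least $\beta$. By Lemmas~\ref{lem:match} and \ref{lem:close} there is $\ell_0\in\Aff$ with
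\[
\|G-F-\ell_0\|\le\gamma_1:=3240\,m^2n^2\eps/\beta .
\]
At the uniformly random point, $|\ell_0|\le\eps+\gamma_1\le2\gamma_1$ with probability at least $\beta$. Lemma~\ref{lem:small} gives $\|\ell_0\|\le6n\gamma_1/\beta$. Hence $\|G-F\|\le7n\gamma_1/\beta$, which contradicts \eqref{eq:secret} when $C$ is large. $\square$

\subsection{Proof of Theorem~\ref{thm:public}}

We use $N$ needles per neuron at scale $\theta=5\eps$, where $N$ is an even multiple of $n$ fixed in Step 1. Put
\[
T=mN,\qquad \lambda=\frac1{2T^2},\qquad\Theta=\frac{12n\theta}\lambda .
\]
Say that $y\in\Aff$ is {\it near $j$} if $D_j(y)\le\Theta$. A cut of a $j$-needle by $y$ is {\it accidental} if $y$ is not near $j$. We shall choose the needles so that the following properties hold.
\begin{enumerate}
\item[(A)] Every $y\in\Aff$ makes fewer than $N/2$ accidental cuts in total.
\item[(B)] For $i\ne j$, no chosen $j$-needle is cut by $z_i$. Moreover, on each such needle $\Lambda_2[y^{(i)}]_+\le\theta/(30m)$ for every $y$ near $i$.
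\end{enumerate}

{\it Step 1: Property (A).} Open and closed slabs in $\Real^n$ have VC dimension $O(n)$. By the uniform convergence theorem \cite{vc}, each $S_j'$ contains a multiset $X_j$, of size polynomial in $n$ and $1/\lambda$, on which the frequency of every slab is within $\lambda$ of its probability. Draw $N$ base points independently and uniformly from each $X_j$. By \eqref{eq:cut}, a fixed $y$ cuts any one drawn needle accidentally with probability at most $2\lambda$. It makes at least $N/2$ accidental cuts with probability at most
\[
\binom T{N/2}(2\lambda)^{N/2}\le T^{-N/2}.
\]

Suppose that $\Theta\le\chi/8$, as will be verified below. By Lemma~\ref{lem:geometry}(iii), each $y$ is near at most one index. The set of needles based in the $X_j$ that $y$ cuts accidentally is determined by that index, if there is one, and by the signs of $y$ at their ends. Affine functions have at most $(Cs)^{n+1}$ sign patterns on $s$ points. Since $m,n\le T$, there are at most $T^{C_1n}$ such sets, where $C_1$ is an absolute integer independent of $N$. Take $N=2(C_1+2)n$. A union bound shows that (A) fails with probability at most $T^{-2n}<1/4$.

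With this choice, $\Theta=O(m^2n^3\eps)$ and $1/\lambda=O(m^2n^2)$. By \eqref{eq:rhochi} and the hypothesis on $\eps$, we may assume that
\begin{equation}\label{eq:Theta}
4000\,mn\,\Theta/\chi\le\lambda .
\end{equation}
In particular $\Theta\le\chi/(120m)$, which gives the required bound $\Theta\le\chi/8$.

{\it Step 2: Property (B).} Fix $i\ne j$ and let $A=\max_{S_j}|z_i|$. Since $D_j(z_i)\ge\chi$, we have $|\partial_jz_i|\le Ah_j/\chi$. If $y$ is near $i$ and $w=y^{(i)}$, Lemma~\ref{lem:geometry}(i) gives
\begin{equation}\label{eq:w}
|w-z_i|\le\Theta+|z_i|/4\quad\text{on }K .
\end{equation}

Suppose first that $A\le\chi/(300m)$. At $p_j$ and $q_j$ we have $|z_i|\le A+|\partial_jz_i|\le2Ah_j/\chi$. So \eqref{eq:w} gives $|\partial_jw|\le\Theta+\frac52Ah_j/\chi$. By \eqref{eq:second}, on every $j$-needle,
\[
\Lambda_2[w]_+\le2\tau_j|\partial_jw|\le\frac{\theta(2\Theta+5A)}\chi\le\frac\theta{30m}.
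\]
We need only avoid the base points of needles cut by $z_i$. They form a slab of probability at most $12n\theta/\chi\le\lambda$.

Suppose next that $A>\chi/(300m)$. If $w$ or $z_i$ cuts a $j$-needle, then \eqref{eq:w} shows that $|z_i|\le2\Theta$ somewhere on the segment spanned by the needle. Its base point therefore lies in the slab
\[
|z_i(x)|\le2\Theta+2\theta A/\chi ,
\]
which does not depend on $y$. By Lemma~\ref{lem:small}, \eqref{eq:shrink} and \eqref{eq:Theta}, this slab has probability at most $6n(2\Theta/A+2\theta/\chi)\le\lambda$.

In either case, a drawn needle violates (B) for a given $i$ with probability at most $2\lambda$. So (B) fails with probability at most $2\lambda mT=1/N<1/4$. Fix needles satisfying (A) and (B). Let $\cV$ consist of these needles, the set $\mathcal W$, and the vertices of a simplex of maximum volume in $K$. Then $|\cV|=O(mn)$.

{\it Step 3: Counting the Attacker's neurons.} Let $G\in\cH_m$ pass $\cV$. Call a neuron of $G$ {\it tame} if it is near some $j$ and equals $\alpha[\pm y^{(j)}]_+$ with $|\alpha|\le3$. Call the other neurons {\it wild}, and let $k$ be their number. Let $U$ be the set of indices with no tame neuron near them. A neuron is near at most one index, so there are at least $m-|U|$ tame neurons. Hence $k\le|U|$.

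Consider $j\in U$ and a chosen $j$-needle. By (B), $\Lambda_rF=a_jr\theta$, and the tame neurons contribute at most $\theta/10$ in absolute value to each $\Lambda_rG$. Since $4\eps=4\theta/5$, the sum $G_{\rm w}$ of the wild neurons satisfies
\[
|\Lambda_1G_{\rm w}|\ge\theta/10,\qquad|\Lambda_2G_{\rm w}|<3\theta .
\]
So a wild neuron cuts the needle. If it were the only one and were near $j$, then \eqref{eq:wide} would make it tame. Hence each $j\in U$ is of one of two kinds: either at least two wild neurons are near $j$, or all $N$ of the $j$-needles are cut accidentally by wild neurons.

Suppose that $k>0$. At most $k/2$ indices are of the first kind. By (A), fewer than $k/2$ are of the second. This gives $|U|<k$, a contradiction. Thus $k=0$, and then $U$ is empty as well.

{\it Step 4: Conclusion.} All neurons of $G$ are tame, so Lemma~\ref{lem:geometry}(ii) gives $\dist(G,E)\le9m\Theta$. By Lemma~\ref{lem:close}, some $\ell_0\in\Aff$ satisfies $\|G-F-\ell_0\|\le27m^2n\Theta$. The barycentric coordinates of a point of $K$ with respect to a maximum-volume simplex lie in $[-1,1]$. Hence $\|\ell_0\|\le(n+1)(\eps+27m^2n\Theta)$, and $\|G-F\|=O(m^4n^5\eps)$. $\square$

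\subsection{Proof of Theorem~\ref{thm:data}}

{\it Part (a).} Choose $H\in\cH_{m-1}$ with $\|F-H\|_{L^1(\mu)}<\beta\eps/M$. By Markov's inequality and a union bound, $H$ fails $\cV$ with probability strictly less than $\beta$. Add a sufficiently large multiple of a neuron that is active only on a non-empty cap of sufficiently small measure.

{\it Part (b).} Subtracting $\ell$ from $F$ and $G$, we may assume that $\ell=0$ in \eqref{eq:normal}. Note that $\rho_1\le B$ and $\rho_1\le3\chi$.

{\it Step 1: Agreement on most of $K$.} ReLU networks of bounded depth with $P$ parameters have pseudodimension $O(P\log P)$ \cite{bhlm}. So the sets $Z_G=\{x\in K:|G(x)-F(x)|>\eps\}$, $G\in\cH_m$, have VC dimension $d=O(mn\log(mn))$. By \cite{behw}, with probability at least $1-\beta$, a sample of size $C\kappa^{-1}(d\log(1/\kappa)+\log(1/\beta))$ meets every set in this family whose measure exceeds $\kappa$. It therefore suffices to prove the conclusion for a fixed $G$ for which $Z=Z_G$ has $\mu(Z)\le\kappa$.

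{\it Step 2: Moving the needles off $Z$.} Put $\delta=\eps/(2B)$. For $\xi$ drawn from $\mu$, let $A_\xi x=(1-\delta)x+\delta\xi$. This affine map sends $K$ into itself, and $\|F\circ A_\xi-F\|\le2\delta B=\eps$.

Fix $j$ and let $f$ be the density of $z_j$ under $\mu$. It is log-concave by Brunn's theorem, so its hazard rate is non-decreasing. If a mode $t_0$ satisfies $t_0\le0$, this gives $f(0)/\mu(z_j>0)\ge f(t_0)$. The case $t_0\ge0$ is symmetric. Hence
\[
\frac{f(0)}{\max f}\ge\min\{\mu(z_j>0),\mu(z_j<0)\}\ge\frac{\rho_1}{\|z_j\|}.
\]
The last inequality holds because replacing $[z_j]_+$ by $0$ or by $z_j$ gives a head of width $m-1$.

Let $X$ be one of the five points of a random $j$-needle at scale $10\eps$. Our hypothesis ensures that $\delta,2\tau_j\le1/(4n)$. Given $\xi$, the point $A_\xi X$ is therefore uniform on a subset of a level section $K\cap\{z_j=t\}$, and the area of that subset is at least half that of $S_j$. The level $t$ is a constant plus $\delta z_j(\xi)$, so its density is at most $\max f/\delta$. Integrating over the levels gives
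\[
P(A_\xi X\in Z)\le\frac{2\mu(Z)\max f}{\delta f(0)}\le\frac{2\kappa\|z_j\|}{\delta\rho_1}.
\]
Summing over the five points and over $j$ gives at most $10\kappa B/(\delta\rho_1)=1/2$. So there is one $\xi$ such that, for every $j$, the head $G\circ A_\xi$ passes a random $j$-needle at tolerance $2\eps$ with probability at least $1/2$.

{\it Step 3: Matching.} Apply Lemma~\ref{lem:match} with tolerance $2\eps$ and probability $1/2$. Modulo $\Aff$, it gives $G\circ A_\xi=\sum_j\alpha_j[w_j]_+$, where $w_j=y_j^{(j)}$, $|\alpha_j|\le3$, and this sum is within $4320\,mn\eps$ of $E$. Lemma~\ref{lem:geometry}(i) gives $\|w_j\|\le2\|z_j\|$. Since $A_\xi^{-1}x=x+\frac\delta{1-\delta}(x-\xi)$, we have $\|w_j\circ A_\xi^{-1}-w_j\|\le8\delta\|z_j\|$. Composing with $A_\xi^{-1}$ therefore yields
\[
\dist(G,E)\le\gamma:=4320\,mn\eps+12\eps .
\]

{\it Step 4: From average to uniform error.} Write $\|\cdot\|_1$ for the $L^1(\mu)$ norm, and let $e=\ell_0+\sum_jb_j[z_j]_+\in E$. If $b_j\ne0$, then $F-(a_j/b_j)e\in\cH_{m-1}$. Hence $|b_j|\le\|e\|_1/\rho_1$ for all $j$. It follows that $\|e-\ell_0\|\le R:=(B/\rho_1)\|e\|_1$ and $\|\ell_0\|_1\le2R$. Lemma~\ref{lem:small} gives $\|\ell_0\|\le12n\|\ell_0\|_1$. Thus
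\[
\|e\|\le25n(B/\rho_1)\|e\|_1 .
\]
Now take $e=G'-F$, where $G'\in E$ and $\|G-G'\|\le\gamma$. Then $\|e\|_1\le\gamma+\eps+\kappa\|e\|$. Since $25n(B/\rho_1)\kappa\le1/2$, we obtain $\|e\|\le50n(B/\rho_1)(\gamma+\eps)$. Adding $\gamma$ gives the bound on $\|G-F\|$. $\square$

\subsection{Proof of Theorem~\ref{thm:prune}}

(a) The upper bound is \eqref{eq:rhochi}. For the lower bound, assume that $\chi>0$ and put $\eps=\chi/(1080\,mn)$. A head with $m-1$ neurons within $\eps$ of $F$ would pass every needle. This contradicts Lemma~\ref{lem:match} with $\beta=1$.

(b) A deletion changes the head by less than $3s$. In a merging step, $D_j(z_i)<s\le h_j/3$, so Lemma~\ref{lem:geometry}(ii) gives the same bound. There are at most $m$ steps, so $\|F'-F\|\le3ms=\eta$. If $m'\ge1$, the merging index of $F'$ is at least $s$. Then \eqref{eq:chicond} holds for $F'$, and the proof of Theorem~\ref{thm:secret}(b) applies. If $m'=0$, then $G-F'$ is affine, and Lemma~\ref{lem:small} applied to the single random point gives the claim. $\square$

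\subsection{Details for Remark~\ref{rem:explicit} and Section~\ref{sec:plain}}\label{app:explicit}

{\it Replacing $\mathcal W$.} For each $j$, use the three middle points of a further random $j$-needle at scale $\theta'=\beta\chi/(216\,mn)$. Suppose that $G$ passes the resulting set with probability at least $\beta$. Lemma~\ref{lem:match} still applies. By the estimate in its proof, $G$ passes some such triple for which only $z_j$ and $y_j$ cut the needle. On this triple,
\[
\big|\alpha_j[\theta'-|y_j^{(j)}(x)|]_+-a_j\theta'\big|\le4\eps,\qquad\text{so}\qquad|\alpha_j-a_j|\le\frac{4\eps+3D_j(y_j)}{\theta'} .
\]
Together with Lemma~\ref{lem:geometry}(ii), this gives $\dist(G-F,\Aff)\le Cmn^2\beta^{-2}(B/\chi)\eps$. The uniformly random point controls the affine part as before, at the cost of a factor $7n/\beta$. Now use \eqref{eq:rhochi}.

{\it The plain head has no removable neuron.} Regard $F=\sum_j|x_j|$ on the unit ball as an element of $\cH_n$, with $z_j=2x_j$. Every head of width $n-1$ is affine on a line through the origin, so $\rho\ge1/2$ and $\chi\ge1/6$. Suppose that a plain head $G$ of width $n$ is within $\eps=1/(6480n^2)$ of $F$. Lemma~\ref{lem:match} applies with $\beta=1$. Since $|z_j|\le h_j$ on the ball, Lemma~\ref{lem:geometry}(i) gives $\|y_j^{(j)}-z_j\|\le360n\eps$. So $G$ is within $1080n^2\eps=1/6$ of a function $c+\sum_j\alpha_j[\pm2x_j]_+$. That function is constant on a closed orthant, on whose intersection with the ball $F$ takes the values $0$ and $1$. Hence $1\le2(\eps+1/6)$, which is false. $\square$

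\end{document}
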